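# The quasi-interior sum condition in $L^p$-valued vector optimization and Hilbert space quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality theory of Grad and Pop for quasi-efficient solutions assumes that the image set $U$ of the primal problem and the ordering cone $K$ satisfy $U+\operatorname{qi}K=\operatorname{qi}(U+K)$. We prove lower bounds on the size of the problems that meet this condition and have a trade-off, that is, an efficient solution but no ideal one. Here $K$ is the positive cone of $L^p[0,1]$, $1<p<\infty$. If the image set of such a problem is bounded, closed and convex, then some continuous linear image of it in $\ell^2$ has interior points. For $1<p\le2$, a separable Banach space carries such a problem with a continuous convex objective if and only if it has $\ell^2$ as a quotient. For $1<p,r<\infty$, the decision space $L^r[0,1]$ carries one if and only if $p\le\max\{2,r\}$.

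**Key Words.** quasi interior, quasi-minimal element, vector duality, quotient space, narrow operator

**AMS subject classification.** 46B09, 49N15, 90C29

## 1 Introduction and Preliminaries

Weak minimality is of no use when the ordering cone has empty interior, as the positive cone of $L^p$ does. A common remedy is to work with the quasi interior or the quasi-relative interior [3]. On this basis Grad and Pop [4] developed linear scalarization and vector duality for quasi-minimal elements, motivated by a finance model with payoffs in $L^p$ [1]. They assume that the image set $U$ of the primal problem and the ordering cone $K$ satisfy

$$U+\operatorname{qi}K=\operatorname{qi}(U+K).\tag{H}$$

In this paper we ask which problems with values in $L^p[0,1]$, $1<p<\infty$, can satisfy (H) and still have an efficient solution that is not ideal. For continuous convex objectives on a separable Banach space $X$, we show that $X$ must have $\ell^2$ as a quotient, and that for $p\le2$ every such $X$ carries an example (Theorems 8 and 9). Thus (H) fails for *every* problem of this kind on $c_0$ or on $\ell^r$, $1<r<\infty$, $r\ne2$. On a separable infinite-dimensional Hilbert space it can hold exactly when $p\le 2$. For the excluded problems, no other condition on $U+K$ and the dual problem can guarantee strong duality either (Theorem 12).

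Grad and Pop conjectured that (H) always holds. The closest earlier result is the counterexample of Zălinescu [11], which consists of a segment and the nonclosed cone $\ell^1_+$ in $\ell^2$. It leaves open how restrictive (H) is, and it does not concern closed cones. Further scalarization results based on quasi interiors are given in [5], and Pareto optima without supporting prices are a familiar difficulty in economics [8].

Our main tool is a one-sided relative of the notion of a narrow operator. The proof of Lemma 1 is a multiplicative variant of the random walk constructions of Kadets and Schechtman [7] and of Mykhaylyuk, Popov, Randrianantoanina and Schechtman [9]. The latter authors relate narrowness to the absence of copies of $\ell^2$ when the range space has an unconditional basis. Lemma 2 adapts the type argument for narrowness of Kadets and Popov [6].

Section 2 introduces thin sets, and Section 3 shows that they satisfy (H) only in degenerate ways, provided they have a minimal element or a closed upper image. Section 4 contains the lower bounds and their sharpness, and also decides (H) for law-invariant cones. Section 5 draws the consequences for duality, and Section 6 lists the cases left open.

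Throughout, $1<p<\infty$, $1/p+1/q=1$, $\mu$ is the Lebesgue measure on $[0,1]$, $L^p=L^p[0,1]$ and $K=L^p_+$. Relations between functions hold almost everywhere, so $\operatorname{qi}K=\{k\in L^p:k>0\}$. An *operator* is a continuous linear map, and $B_X$ is the closed unit ball of $X$. The standard facts on Banach spaces that we use can be found in [2].

Let $U\subseteq L^p$ be a nonempty set whose *upper image* $P=U+K$ is convex. An element $\bar u\in U$ is

- *least* if $\bar u\le u$ for all $u\in U$;
- *minimal* if $u\in U$ and $u\le\bar u$ imply $u=\bar u$;
- *quasi-minimal* if $\bar u\notin U+\operatorname{qi}K$.

The corresponding solutions of an optimization problem are called *ideal*, *efficient* and *quasi-efficient*. We say that $U$, or a problem with image set $U$, has a *trade-off* if $U$ has a minimal element but no least one. A function $w\in L^q\setminus\{0\}$ *supports* $P$ at $v\in P$ if $\int wv\le\int wy$ for all $y\in P$. Such a $w$ is necessarily nonnegative.

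**Remark 1** (a) The set $\operatorname{qi}P$ consists of the unsupported points of $P$, and it contains $U+\operatorname{qi}K=P+\operatorname{qi}K$. Hence
$$G(U):=\operatorname{qi}P\setminus(U+\operatorname{qi}K)$$
is the set of unsupported quasi-minimal elements of $P$, and (H) means that $G(U)=\emptyset$.

(b) If $v\in P$, $k\in K$ and $w$ supports $P$ at $v+k$, then $\int wk=0$, so $w$ vanishes on $\{k>0\}$.

## 2 Thin sets

We begin with the sets on which integration can be replaced, up to a one-sided error, by integration against a weight of small support.

**Definition 1** A nonempty bounded set $C\subseteq L^p$ is *slim* if for all $v\in L^p$, all measurable $A$ and all $\varepsilon>0$ there is a nonnegative $w\in L^\infty$, vanishing outside $A$, such that
$$\mu\{w>0\}\le\varepsilon\quad\text{and}\quad\int w(c-v)\ge\int_A(c-v)-\varepsilon\quad\text{for all }c\in C.$$

**Lemma 1** *Let $C\subseteq L^p$ be nonempty and bounded. If the closed convex hull of $R(C)$ has empty interior for every operator $R:L^p\to\ell^2$, then $C$ is slim.*

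**Proof.** The assumption is invariant under translations, so we may take $v=0$. Let $M>0$ bound the norms of the elements of $C$.

*Step 1: one increment.* Let $w$ be a simple function and $\eta>0$. On each non-null level set of $w$ choose a Rademacher sequence with respect to the normalized measure. Gluing these gives a sequence $(r_j)$ of independent symmetric signs that is independent of $w$. By Khintchine's inequality, $a\mapsto w\sum_ja_jr_j$ is an operator from $\ell^2$ to $L^q$. Its adjoint is $Ry=(\int wr_jy)_j$.

The closed convex hull $D$ of $R(C)$ has empty interior, so it misses some $z$ with $\|z\|<\eta/2$. Separating $z$ from $D$ gives a unit vector $a$ with $\langle a,d\rangle\ge-\eta/2$ for all $d\in D$. Since $D$ is bounded, there is a finitely supported unit vector $a$ with $\langle a,d\rangle\ge-\eta$ on $D$. Then $\xi=\sum_ja_jr_j$ is simple, symmetric and independent of $w$, and
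$$\int w\xi c\ge-\eta\quad(c\in C),\qquad\int\xi^2=1,\qquad\int\xi^4\le3,\qquad\|\xi\|_{3q}\le\beta,\tag{1}$$
where the Khintchine constant $\beta$ depends only on $q$.

*Step 2: truncation.* Let $\delta>0$ with $\delta^2\le1/6$, and put $g=\max\{-1,\min\{\delta\xi,1\}\}$. We have $|g-\delta\xi|\le|\delta\xi|^3$ and $g^2\ge(\delta\xi)^2-(\delta\xi)^4$. Therefore
$$\int g=0,\qquad\delta^2/2\le\int g^2\le\delta^2,\qquad\|g-\delta\xi\|_q\le\beta^3\delta^3.\tag{2}$$
For $|t|\le1$ one has $\sqrt{1+t}\le1+t/2-t^2/12$ and $(1+t)^q\le1+qt+\gamma t^2$, with $\gamma>0$ depending only on $q$. Hence
$$\int\sqrt{1+g}\le e^{-\delta^2/24},\qquad\int(1+g)^q\le e^{\gamma\delta^2}.\tag{3}$$

*Step 3: iteration.* Given $A$ and $\varepsilon$, put $\theta=\varepsilon/(3M)$ and choose $L>0$ with $\theta^{-1/2}e^{-L/24}\le\varepsilon$. Next choose an integer $N$ so large that $\delta=\sqrt{L/N}$ satisfies
$$\delta^2\le1/6\quad\text{and}\quad Me^{\gamma L/q}\beta^3L\delta\le\varepsilon/3.$$
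Finally put $\eta=\varepsilon/(3N\delta)$.

Let $w_0=1_A$. Given the simple function $w_{i-1}\ge0$, take $\xi_i$ and $g_i$ from Steps 1 and 2 and set $w_i=w_{i-1}(1+g_i)$. This function is simple, nonnegative and zero outside $A$. By independence and (3),
$$\int\sqrt{w_N}\le e^{-L/24},\qquad\|w_i\|_q\le e^{\gamma L/q}\quad(0\le i\le N).$$
For $c\in C$, relations (1) and (2), Hölder's inequality and independence give
$$\int(w_i-w_{i-1})c=\delta\int w_{i-1}\xi_ic+\int w_{i-1}(g_i-\delta\xi_i)c\ge-\delta\eta-Me^{\gamma L/q}\beta^3\delta^3.$$
Summing over $i$ and using $N\delta^3=L\delta$, we get $\int w_Nc\ge\int_Ac-2\varepsilon/3$.

Now let $w=w_N1_{\{w_N>\theta\}}$. Then $|\int(w-w_N)c|\le\theta M=\varepsilon/3$. Moreover, Markov's inequality yields $\mu\{w>0\}\le\theta^{-1/2}\int\sqrt{w_N}\le\varepsilon$. ■

For $p>2$ there is a second source of slim sets. Recall that a Banach space has *type* $\tau\in(1,2]$ if, for some constant $\kappa$, all finite families of independent, simple, mean zero random vectors in it satisfy $\mathbb E\|\sum_i\zeta_i\|^\tau\le\kappa^\tau\sum_i\mathbb E\|\zeta_i\|^\tau$.

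**Lemma 2** *Let $X$ be a Banach space whose dual has type $\tau>q$. Then $y+T(B_X)$ is slim for every operator $T:X\to L^p$ and every $y\in L^p$.*

**Proof.** Fix $v$, $A$ and $\varepsilon$. Define $S(x,s)=Tx+s(y-v)$ on $X\times\mathbb R$ with the maximum norm. The dual of this space also has type $\tau$.

Fix an integer $m\ge1/\varepsilon$. Split $A$ into $n$ sets $A_i$ of equal measure, and each $A_i$ into $m$ sets of equal measure. For each $i$, independently, pick one of these $m$ sets uniformly at random and call it $E_i$. The random vectors $d_i=m1_{E_i}-1_{A_i}$ have mean zero, and $\|d_i\|_q\le mn^{-1/q}$. Hence $w=m\sum_i1_{E_i}$ satisfies
$$\mathbb E\|S^*(w-1_A)\|=\mathbb E\Big\|\sum_iS^*d_i\Big\|\le\kappa\|S\|\,m\,n^{1/\tau-1/q}.$$
For large $n$, some choice of the sets $E_i$ gives $\|S^*(w-1_A)\|\le\varepsilon$. Evaluating at $(x,1)$ with $x\in B_X$ yields the required inequality, and $\mu\{w>0\}\le1/m\le\varepsilon$. ■

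In order to reach unbounded sets and nonlinear objectives we enlarge the class.

**Definition 2** A set $U\subseteq L^p$ is *thin* if there are slim sets $C_1,C_2,\dots$ such that every $u\in U$ is the supremum in $L^p$ of a subset of $\bigcup_nC_n$.

For a measurable set $B$, let $K_B$ be the closed cone of all $k\in K$ that vanish outside $B$.

**Proposition 3** *Let $U$ be thin, $v\in L^p$ and $B$ measurable. There is a dense set of $k\in K_B$ such that $k>0$ on $B$ and*
$$u\in U,\quad u\le v+k\text{ on }B\quad\Longrightarrow\quad u\le v\text{ on }B.\tag{4}$$

**Proof.** Let $(A_i)$ be a sequence of measurable subsets of $B$ that is dense among all of them for the distance $\mu(A\triangle A')$. Let $O_{n,i,m}$ be the set of $k\in K_B$ for which some nonnegative $w\in L^\infty$, vanishing outside $A_i$, satisfies
$$\int wk<\frac1m\quad\text{and}\quad\int w(c-v)\ge\int_{A_i}(c-v)-\frac1m\quad\text{for all }c\in C_n.$$
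This set is open in $K_B$. It is also dense. Indeed, since $C_n$ is slim, the second condition holds for functions $w$ with $\mu\{w>0\}$ arbitrarily small. For any $k\in K_B$, the functions $k1_{\{w=0\}}$ then belong to $O_{n,i,m}$ and approach $k$.

The sets $\{k\in K_B:\mu(B\cap\{k=0\})<1/m\}$ are open in $K_B$, because norm convergence implies convergence in measure. They are dense, as one sees by adding $\varepsilon1_B$.

By Baire's theorem the intersection of all these sets is dense in $K_B$. Let $k$ belong to it, so that $k>0$ on $B$. If $c\in C_n$ and $c\le v+k$ on $B$, then $\int_{A_i}(c-v)<2/m$ for all $i$ and $m$. Hence $c\le v$ on $B$. This proves (4) for the elements of $\bigcup_nC_n$, and the implication passes to suprema. ■

## 3 General results

In this section $U\subseteq L^p$ is nonempty and $P=U+K$ is convex.

**Theorem 4** *Let $U$ be thin and let $\bar u$ be a minimal element of $U$. Then (H) holds if and only if $\bar u$ is the least element of $U$. If it is not, then $G(U)\cap(\bar u+K)$ is dense in $\bar u+K$.*

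**Proof.** If $\bar u$ is least, both sides of (H) equal $\bar u+\operatorname{qi}K$. Otherwise there is $u_1\in U$ with $\mu\{u_1<\bar u\}>0$.

Let $k_0\in K$ and $\varepsilon>0$. Choose a non-null set $A\subseteq\{u_1<\bar u\}$ with $\|1_Ak_0\|_p<\varepsilon/2$, and let $B$ be its complement. Apply Proposition 3 with $v=\bar u$ to obtain $k\in K_B$ within $\varepsilon/2$ of $1_Bk_0$. Then $\|k-k_0\|_p<\varepsilon$, and we show that $\bar u+k\in G(U)$.

If $u\in U$ and $u\le\bar u+k$, then $u\le\bar u$ on $B$ by (4), and on $A$ because $k$ vanishes there. Thus $u=\bar u$. As $k\notin\operatorname{qi}K$, it follows that $\bar u+k\notin U+\operatorname{qi}K$.

Suppose that $w$ supports $P$ at $\bar u+k$. By Remark 1(b), $w$ vanishes on $B$. Then $\int wu_1<\int w\bar u=\int w(\bar u+k)$, a contradiction. ■

When the upper image is closed, as in the converse duality theorem of [4], no minimal element is needed.

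**Theorem 5** *Let $U$ be thin and $P$ closed. Then (H) holds if and only if $P=\{v\in L^p:v\ge a\}$ for some measurable $a:[0,1]\to[-\infty,\infty)$.*

**Proof.** Let $P$ have this form and let $v\in P$. If $v=a$ on a non-null set $E$, then $1_E$ supports $P$ at $v$. Otherwise $v-\min\{1,(v-a)/2\}\in P$, so $v$ is not quasi-minimal. Thus (H) holds.

Conversely, assume (H). We claim that $1_Ay+1_Bv\in P$ whenever $y,v\in P$ and the non-null sets $A,B$ partition $[0,1]$. Regard $L^p(A)$ as a subspace of $L^p$ and put
$$Q=\{z\in L^p(A):z+1_Bv\in P\}.$$
This set is closed, contains $1_Av$ and satisfies $Q+K_A=Q$.

Suppose that $1_Ay\notin Q$. Then $b=1_A(y+\varepsilon)\notin Q$ for some $\varepsilon>0$. The set $Z=\{z\in Q:z\ge b\}$ is nonempty and closed. In $L^p$, decreasing nets that are bounded below converge in norm, so Zorn's lemma gives a minimal element $z$ of $Z$. Note that $z\ne b$.

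Take $k$ from Proposition 3 and consider $v'=z+1_Bv+k\in P$. If $u\in U$ and $u<v'$, then $1_Au\in Q$ by (4). The element $\max\{1_Au,b\}$ of $Z$ is then at most $z$, and it is smaller than $z$ on $\{z>b\}$. This is impossible, so $v'$ is quasi-minimal in $P$. By (H), some $w$ supports $P$ at $v'$, and $w$ vanishes on $B$. Hence $\int wv'\ge\int wb>\int wy$, a contradiction. The claim follows.

Taking $A=\{y<v\}$ shows that $P$ is closed under pointwise minima. So some sequence $(v_n)$ in $P$ decreases to the essential infimum $a$ of the family $P$. If $v\in L^p$ and $v\ge a$, then the elements $\max\{v,v_n\}$ of $P$ converge to $v$ in norm. Therefore $v\in P$. ■

Without thinness, (H) is compatible with a trade-off even when $P$ has empty interior.

**Example 1** Let
$$U_0=\Big\{u\in L^p:0\le u\le1,\ \int u=\frac12\Big\}.$$
This set is bounded, closed and convex. All its elements are minimal, so it has a trade-off.

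Put $I(v)=\int\min\{v,1\}$. If $v\ge0$ and $I(v)\ge1/2$, then $u_v=\min\{v,1\}/(2I(v))$ belongs to $U_0$ and $u_v\le v$. Hence $P_0=U_0+K=\{v\ge0:I(v)\ge1/2\}$. For $v\in P_0$ there are three cases.

- If $v=0$ on a non-null set $E$, then $1_E$ supports $P_0$ at $v$.
- If $I(v)=1/2$, then $E=\{v<1\}$ is non-null and $1_E$ supports $P_0$ at $v$. Indeed, all $y\in P_0$ satisfy $\int_Ey+1-\mu(E)\ge I(y)\ge1/2=\int_Ev+1-\mu(E)$.
- If $v>0$ and $I(v)>1/2$, then $u_v<v$, so $v$ is not quasi-minimal.

Thus $U_0$ satisfies (H).

## 4 Results for particular classes of problems

### 4.1 Problems with bounded image sets

**Theorem 6** *Let $U\subseteq L^p$ be a nonempty, bounded, closed and convex set without a least element. If $U$ satisfies (H), then there is an operator $R:L^p\to\ell^2$ such that $R(U)$ has nonempty interior.*

**Proof.** The set $U$ is weakly compact. Hence $\int u$ attains its minimum on $U$, and a minimizer is a minimal element. Moreover, every $R(U)$ is closed and convex. If all these images had empty interior, $U$ would be slim by Lemma 1, hence thin. This contradicts Theorem 4. ■

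**Remark 2** For $1<p\le2$, no infinite-dimensional Banach space $Y$ can replace $\ell^2$ in Theorem 6 unless it is isomorphic to $\ell^2$. Indeed, $U_0\subseteq L^2\subseteq L^p$. If $R(U_0)$ has interior points in $Y$, then $R$ maps $L^2$ onto $Y$.

**Remark 3** Theorem 6 is false for $p=1$. The argument of Example 1 also works in $L^1$, where $U_0$ is weakly compact. By the Dunford–Pettis property of $L^1$, every operator from $L^1$ to $\ell^2$ maps $U_0$ onto a compact set.

### 4.2 Constrained vector optimization problems

Let $X$ be a separable Banach space, and consider the problem

$$(PV)\qquad\operatorname*{QMin}_{x\in\mathcal A}f(x).$$

Here $f:X\to L^p\cup\{\infty_K\}$ is $K$-convex and $\mathcal A\subseteq X$ is any convex set that meets $\operatorname{dom}f$. The image set is $U=f(\mathcal A\cap\operatorname{dom}f)$, and $U+K$ is convex.

We call $f$, and the problem, *regular* if the $K$-epigraph of $f$ is closed, $\operatorname{int}\operatorname{dom}f\ne\emptyset$, and $f$ is continuous on $\operatorname{int}\operatorname{dom}f$. Every continuous $K$-convex map $f:X\to L^p$ is regular. The following lemma rests on the classical existence of vector subgradients [10].

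**Lemma 7** *If $f$ is regular, then there are continuous affine maps $f_j:X\to L^p$, $j\in\mathbb N$, such that $f(x)=\sup_jf_j(x)$ for all $x\in\operatorname{dom}f$.*

**Proof.** Let $(x_j)$ be dense in $D=\operatorname{int}\operatorname{dom}f$. As $L^p$ is order complete, the directional derivative of $f$ at $x_j$, defined as the infimum of the difference quotients, is a sublinear map from $X$ to $L^p$. By the Hahn–Banach–Kantorovich theorem it has a linear minorant $T_j$. For small $h$,
$$f(x_j)-f(x_j-h)\le T_jh\le f(x_j+h)-f(x_j),$$
so $T_j$ is continuous. Put $f_j(x)=f(x_j)+T_j(x-x_j)$. Then $f_j\le f$, and
$$f_j(x)\ge2f(x_j)-f(2x_j-x)\quad\text{whenever }2x_j-x\in\operatorname{dom}f.$$

Let $x\in\operatorname{dom}f$ and let $z$ be an upper bound of all the $f_j(x)$. Fix $e\in D$ and put $y_t=x+t(e-x)$, which lies in $D$ for $0<t\le1$. For $0<t\le1/2$, letting $x_j$ tend to $y_t$ gives $z\ge2f(y_t)-f(y_{2t})$. By induction,
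$$f(y_{2^{-n}})\le z+2^{-n}(f(e)-z).$$
Since the epigraph is closed, $f(x)\le z$. ■

**Theorem 8** *Assume that $\ell^2$ is not a quotient of the separable Banach space $X$, or that $X^*$ has type $\tau>q$. Then the image set of every regular problem $(PV)$ on $X$ is thin. In particular, every such problem with a trade-off violates (H).*

**Proof.** By Lemma 7 and Theorem 4, it is enough to show that each set $f_j(nB_X)$ is slim. These sets have the form $y+T(B_X)$ with an operator $T$. Under the second assumption Lemma 2 applies.

Under the first assumption, let $R:L^p\to\ell^2$ be an operator. If the closure of $RT(B_X)$ had interior points, it would be a neighbourhood of $0$, being convex and symmetric. By the usual open mapping argument, $RT$ would then be onto, which is excluded. So Lemma 1 applies. ■

For $p\le2$ this obstruction is the only one.

**Theorem 9** *Let $1<p\le2$ and let $X$ be a separable Banach space. The following statements are equivalent.*

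*(a) Some regular problem $(PV)$ on $X$ has a trade-off and satisfies (H).*

*(b) There is such a problem with $f$ linear and continuous and $\mathcal A$ bounded, closed and convex.*

*(c) The space $\ell^2$ is a quotient of $X$.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Theorem 8.

For the remaining implication we prove a statement valid for all $1<p<\infty$: if some operator $S$ maps $X$ onto $L^s$ with $p\le s<\infty$, then (b) holds. Let $f$ be $S$ followed by the inclusion $L^s\subseteq L^p$. By the open mapping theorem, $U_0\subseteq S(\rho B_X)$ for some $\rho>0$. For $\mathcal A=S^{-1}(U_0)\cap\rho B_X$ we get $f(\mathcal A)=U_0$, and Example 1 applies. Under (c) we take $s=2$. ■

**Corollary 10** *Let $1<p,r<\infty$. A regular $L^p$-valued problem that has a trade-off and satisfies (H)*

*(a) exists on $L^r[0,1]$ if and only if $p\le\max\{2,r\}$;*

*(b) exists on $\ell^r$ if and only if $r=2$ and $p\le2$;*

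*(c) always exists on $\ell^1$, and never on $c_0$ or $\mathbb R^n$.*

**Proof.** Let $r'$ be the exponent conjugate to $r$.

(a) The space $L^{r'}$ has type $\min\{2,r'\}$, which exceeds $q$ when $p>\max\{2,r\}$. In that case Theorem 8 applies. If $p\le r$, use the last proof with $S$ the identity of $L^r$. If $p\le2$, use Theorem 9: the Rademacher functions span a copy of $\ell^2$ in $L^{r'}$, so $\ell^2$ is a quotient of $L^r$.

(b) For $r\ne2$ the space $\ell^{r'}$ contains no copy of $\ell^2$, so Theorem 8 applies. The case $r=2$ is contained in (a).

(c) The space $L^p$ is a quotient of $\ell^1$, while the duals of $c_0$ and $\mathbb R^n$ contain no copy of $\ell^2$. ■

**Remark 4** Regularity cannot be weakened to closedness of the epigraph. For any infinite-dimensional $X$ there is an injective operator $J:L^p\to X$. Put $f(Ju)=u$ for $u\in U_0$, and $f=\infty_K$ elsewhere. This map is $K$-convex and has image set $U_0$. Its epigraph is closed because $U_0$ is weakly compact.

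### 4.3 Law-invariant cones

Condition (H) can be restrictive for large sets as well. A set $P\subseteq L^p$ is *law invariant* if it contains, together with any of its elements, all functions with the same distribution. The acceptance sets of law-invariant coherent risk measures are the standard examples.

**Theorem 11** *Let $P\subseteq L^p$ be a closed, convex, law-invariant cone containing $K$. Then $U=P$ satisfies (H) if and only if $P=K$ or $\operatorname{int}P\ne\emptyset$.*

**Proof.** The cone $K$ satisfies (H). If $\operatorname{int}P\ne\emptyset$, then $\operatorname{qi}P=\operatorname{int}P$, and subtracting a small positive constant shows that this set lies in $P+\operatorname{qi}K$.

Now assume (H) and $P\ne K$. Choose $y\in P$ with $t=\mu\{y<0\}>0$. After adding an element of $K$ we may assume that $t<1$. Let $E$ be any set of measure $t$. Take functions $y_1,y_2,\dots$ that are independent on $E$ with the law of $y$ conditioned on $\{y<0\}$, and independent on $E^c$ with the law of $y$ conditioned on $\{y\ge0\}$. They belong to $P$, and by the law of large numbers their averages converge in $L^p$. After scaling we obtain
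$$-1_E+M1_{E^c}\in P,$$
with a constant $M\ge0$ that does not depend on $E$.

Given $k\in\operatorname{qi}K$, choose such a set $E$ and $\lambda>0$ with $k\ge\lambda(M+1)$ on $E^c$. Then $k-\lambda\ge\lambda(-1_E+M1_{E^c})$, so $k-\lambda\in P$. Thus $P+\operatorname{qi}K\subseteq\bigcup_m(P+1/m)$.

By (H), $P$ is therefore the union of the closed sets $P+1/m$ and of the sets $N_n$, where $N_n$ consists of the points supported by some $w$ with $\int w=1$ and $\|w\|_q\le n$. Each $N_n$ is closed by weak compactness. It has no interior relative to $P$, since $v+\varepsilon$ is unsupported for all $v\in P$ and $\varepsilon>0$. By Baire's theorem there are $m$ and an open ball $O$, centred at some $v_0\in P$, such that $P\cap O\subseteq P+1/m$.

Let $h\in L^\infty$ with $v_0+h\in O$, and choose a positive integer $N\ge m\|h\|_\infty$. If $0\le i<N$ and $v_0+ih/N\in P$, then $v_0+ih/N-1/m\in P$, and hence $v_0+(i+1)h/N\in P$. By induction $v_0+h\in P$. As $L^\infty$ is dense and $P$ is closed, $O\subseteq P$. ■

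## 5 Consequences for vector duality

Let $F$ be a proper $K$-convex objective function with image set $U=F(\operatorname{dom}F)$. Let $\Phi:X\times Y\to L^p\cup\{\infty_K\}$ be a perturbation function, where $Y$ is a separated locally convex space and $\Phi(\cdot,0)=F$. The objective values of the vector dual $(DVG_q)$ of [4] are the $v\in L^p$ for which there are $w\in L^q_+\setminus\{0\}$ and $y^*\in Y^*$ with
$$\int wv\le\inf_{(x,y)\in\operatorname{dom}\Phi}\Big\{\int w\,\Phi(x,y)+\langle y^*,y\rangle\Big\}.\tag{5}$$
Taking $y=0$ shows that every dual value lying in $U+K$ is supported. So no element of $G(U)$ is a dual value, whichever perturbation function is used.

The failure of (H) does not by itself refute strong duality for a given problem, because $G(U)$ may be disjoint from $U$. However, one additional variable with an arbitrarily small effect is enough to do so.

**Theorem 12** *Assume that $U$ is thin and that $\bar x$ is an efficient solution that is not ideal. For every $\varepsilon>0$ there is $k\in K$ with $\|k\|_p<\varepsilon$ such that the problem with objective and perturbation functions*
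$$F_k(x,t)=F(x)+tk,\qquad\Phi_k(x,t,y)=\Phi(x,y)+tk\qquad(0\le t\le1)$$
*has the following properties.*

*(a) Its upper image and its dual problem are those of the original problem.*

*(b) The point $(\bar x,1)$ is quasi-efficient, but $F_k(\bar x,1)$ is not a dual objective value.*

**Proof.** By Theorem 4 there is $k\in K$ with $\|k\|_p<\varepsilon$ and $F(\bar x)+k\in G(U)$. We have $U+[0,1]k+K=U+K$. Since $\int wk\ge0$, replacing $\Phi$ by $\Phi_k$ does not change the infimum in (5). This proves (a). Statement (b) holds because the elements of $G(U)$ are quasi-minimal in $U+K$ and are not dual values. ■

**Remark 5** Consider any condition that depends only on the upper image and the dual problem, and that is sufficient for strong duality at all quasi-efficient solutions. By Theorem 12, it must fail for every regular problem with a trade-off on the spaces of Theorem 8. The theory of [4] therefore cannot be extended to these problems by replacing (H) with another condition of this kind.

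## 6 Conclusions and further challenges

For the positive cone of $L^p[0,1]$, $1<p<\infty$, condition (H) still carries an interiority requirement. A bounded closed convex image set with a trade-off can satisfy it only if some continuous linear image of the set contains a ball of $\ell^2$. For regular problems, we have determined the decision spaces on which (H) is compatible with a trade-off in two cases: all separable Banach spaces when $1<p\le2$, and the spaces of Corollary 10 when $1<p<\infty$.

For $p>2$ and a general separable $X$ a gap remains. It is sufficient that $L^p$ be a quotient of $X$. It is necessary that $\ell^2$ be a quotient of $X$ and that $X^*$ have no type greater than $q$. We have also left open the case $p=1$, where Remark 3 shows that a different lower bound is needed.
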